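\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]

\title{A Note on the Convergence of Alternating Minimization
for the Rank One Matrix Completion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Gamarnik and Misra that Alternating Minimization
completes a rank one matrix with positive bounded entries in polynomial time,
without a warm start, if the graph of revealed entries has bounded degree and
logarithmic diameter. We give a short proof which replaces their Markov chain
argument by one observation: adding a small multiple of the true left factor
to the current one lowers the squared error, and the algorithm does at least
as well as this move. The argument works on every connected graph. If the
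graph has $m$ edges and diameter $d$, then $O(md\log(1/\epsilon))$ iterations
give accuracy $\epsilon$ in every entry. This lowers the exponent in the
original theorem to one and answers a question of Liu and Olshevsky.
\end{abstract}

\section{Introduction}
In matrix completion one sees some entries of a low rank matrix and has to
infer the others. A popular method, particularly in recommendation systems, is
Alternating Minimization, which keeps the estimate as a product of two factors
and refits each factor in turn by least squares. The underlying problem is not
convex, so even in rank one it is not obvious that the method succeeds when it
is started far from the solution.

\subsection{Formulation}
Let $M=\alpha\beta^\top$ with $\alpha,\beta\in\R^n$, and suppose that the
entries in the positions $\E\subset[n]\times[n]$ are revealed. Write $\G$ for
the bipartite graph which has a vertex for each row, a vertex for each column,
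and edge set $\E$. Throughout, $m=|\E|$, while $d$ and $\Delta$ are the
diameter and the maximum degree of $\G$. One tries to recover $M$ as $xy^\top$
by minimizing
\begin{align}\label{eq:F}
F(x,y)=\sum_{(i,j)\in\E}(x_iy_j-M_{ij})^2,\qquad x,y\in\R^n .
\end{align}

In general rank, most guarantees concern incoherent matrices and random sets
$\E$. In that setting Cand\`es and Recht~\cite{CR} analyzed a convex
relaxation, and Jain et al.~\cite{JNS} and Hardt~\cite{Hardt} analyzed
Alternating Minimization with a spectral initialization. For positive matrices
of rank one, deterministic conditions on the graph are enough. This was shown
for gradient descent by Ma et al.~\cite{MOSS}, and for the landscape of the
$\ell_1$ objective by Fattahi and Sojoudi~\cite{FS}.

The two works closest to this note are~\cite{GM} and~\cite{LO}. Gamarnik and
Misra~\cite{GM} assume that the entries of $\alpha,\beta$ and of the initial
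vectors lie in $[b,1/b]$, and that $\G$ is connected with $d\le c\log n$.
Their main result \cite[Theorem~2.1]{GM} is that for every $\epsilon>0$,
Alternating Minimization achieves $\frac1n\|xy^\top-M\|_F<\epsilon$ in
$O(n^\gamma\log n)$ iterations, where $\gamma$ depends only on $b,c,\Delta$
and $\|\cdot\|_F$ is the Frobenius norm. They write the iteration as a time
varying Markov chain, bound its nonzero transition probabilities from below,
multiply $d$ consecutive transition matrices to get a positive matrix, and
show that this product contracts the oscillation of a vector. The resulting
time bound is exponential in $d$. Liu and Olshevsky~\cite{LO} observed that
the transition matrices are reversible, and bounded the \emph{asymptotic}
convergence rate on any connected graph by $1-b^{12}/(n(n-1)\Delta)$. They
left open whether the convergence \emph{time} is polynomial on every connected
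graph, noting that no suitable Lyapunov function was apparent.

\subsection{The algorithm and the results}
As in~\cite{GM}, we refer to Alternating Minimization as Vertex Least Squares
(VLS). We reprove the theorem of Gamarnik and Misra by following the objective
$F$ itself through a single iteration. No transition matrices, products of
matrices or mixing estimates are involved, and no outside result is used.
Theorem~\ref{thm:VLS} gives their statement with $\gamma=1$.
Theorem~\ref{thm:geom}, which is obtained by changing one vector in the proof,
gives geometric convergence. It shows that for fixed $b$,
$O(md\log(1/\epsilon))$ iterations suffice on any connected graph. Since
$md\le 2\Delta n^2$, this answers the question in~\cite{LO}, with the same
order in $n$ and $\Delta$ as the asymptotic bound there, though with a worse
power of $b$.

Our proof starts from the observation of~\cite{GM} that the iterates stay
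bounded, which we rederive. Three other ingredients are familiar. Testing a
nonconvex low rank objective in a direction determined by the true solution is
common in landscape analysis; see Ge et al.~\cite{GJZ}. The recursion
$f_{t+1}\le f_t-f_t^2$ is the usual source of $1/t$ rates in convex
optimization; see Beck~\cite{Beck} for alternating minimization. Telescoping
along a path and applying Cauchy--Schwarz is the standard way to prove a
Poincar\'e inequality~\cite{DS}, and a similar step occurs in~\cite{LO}. The
contribution here is to notice that the identity~(\ref{eq:key}) below can
stand in for convexity along the entire trajectory.

The paper~\cite{GM} also states a companion result, with the proof omitted,
for a message passing variant called Edge Least Squares (ELS). Our proof does
not cover ELS, and the example in Section~\ref{sec:ELS} shows that this
companion statement needs an additional hypothesis.

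\section{VLS Algorithm}\label{sec:VLS}
We write $i\sim j$ when $(i,j)\in\E$. In rank one the algorithm reads as
follows.

\noindent\rule{\linewidth}{1pt}

\noindent VERTEX LEAST SQUARES (VLS)

\vspace{-0.07in}
\noindent\rule{\linewidth}{1pt}
\begin{enumerate}
\item Start from vectors $x_0,y_0\in\R^n$.
\item For $t=0,\ldots,T-1$, let
\begin{align*}
x_{t+1}=\arg\min_{x\in\R^n}F(x,y_t),\qquad
y_{t+1}=\arg\min_{y\in\R^n}F(x_{t+1},y).
\end{align*}
\item Return $x_Ty_T^\top$.
\end{enumerate}
\vspace{-0.1in}
\noindent\rule{\linewidth}{1pt}

\medskip
Each minimization splits into scalar least squares problems, one per vertex,
whose solutions are
\begin{align}\label{eq:update}
x_{i,t+1}=\frac{\sum_{j:i\sim j}M_{ij}y_{j,t}}{\sum_{j:i\sim j}y_{j,t}^2},
\qquad
y_{j,t+1}=\frac{\sum_{i:i\sim j}M_{ij}x_{i,t+1}}{\sum_{i:i\sim j}x_{i,t+1}^2}.
\end{align}

\begin{theorem}\label{thm:VLS}
Let $0<b<1$, and let all entries of $\alpha,\beta,x_0,y_0$ lie in $[b,1/b]$.
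Assume that $\G$ is connected, and put $\tau=b^{-28}md$. Then for every
$T\ge1$,
\begin{align*}
\frac1n\|x_Ty_T^\top-M\|_F\le\max_{i,j\in[n]}|x_{i,T}y_{j,T}-M_{ij}|
\le\sqrt{\tau/T}.
\end{align*}
In particular, if $d\le c\log n$, then for every $\epsilon>0$ the error is
below $\epsilon$ as soon as $T>b^{-28}c\Delta\epsilon^{-2}\,n\log n$.
\end{theorem}

The last assertion follows from the first because $m\le\Delta n$. It is the
main theorem of~\cite{GM}, with exponent one in place of an exponent of order
$c\log(\Delta/b)$. The gain arises because the diameter is used only at the
end of the proof, to pass from the revealed entries to the hidden ones at a
fixed time.

\begin{proof}[Proof of Theorem~\ref{thm:VLS}]
By~(\ref{eq:update}), $x_{i,t+1}/\alpha_i$ is an average of the ratios
$\beta_j/y_{j,t}$ with weights $y_{j,t}^2$, and $y_{j,t+1}/\beta_j$ is an
average of the ratios $\alpha_i/x_{i,t+1}$ with weights $x_{i,t+1}^2$. The
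interval $[b^2,b^{-2}]$ contains the initial ratios and is closed under
averages and reciprocals, so it contains all of them. Thus for all $i,j,t$,
\begin{align}\label{eq:box}
y_{j,t}/\beta_j\ge b^2\qquad\mbox{and}\qquad b^4\le\alpha_iy_{j,t}\le b^{-4}.
\end{align}

Let $F_t=F(x_t,y_t)$. Fix $t\ge1$ and write $x=x_t$, $y=y_t$ and
$R_{ij}=x_iy_j-\alpha_i\beta_j$. The second formula in~(\ref{eq:update}) says
that $\sum_{i:i\sim j}R_{ij}x_i=0$ for each column $j$. Therefore
\begin{align}\label{eq:key}
\sum_{i:i\sim j}R_{ij}^2=\sum_{i:i\sim j}R_{ij}(x_iy_j-\alpha_i\beta_j)
=-\beta_j\sum_{i:i\sim j}R_{ij}\alpha_i .
\end{align}
The next iteration does at least as well as replacing $x$ by $x+s\alpha$ and
keeping $y$. So for every $s\ge0$, by~(\ref{eq:key}) and then~(\ref{eq:box}),
\begin{align}
F_{t+1}\le\sum_{(i,j)\in\E}(R_{ij}+s\alpha_iy_j)^2
&=F_t-2s\sum_{(i,j)\in\E}\frac{y_j}{\beta_j}R_{ij}^2
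 +s^2\sum_{(i,j)\in\E}(\alpha_iy_j)^2\label{eq:descent}\\
&\le F_t-2sb^2F_t+s^2b^{-8}m.\notag
\end{align}
Take $s=b^{10}F_t/m$. In terms of $f_t=b^{12}F_t/m$ we get
$0\le f_{t+1}\le f_t-f_t^2\le f_t/(1+f_t)$. Hence $f_1\le1$, and $f_t\le1/t$
by induction.

Finally, every entry, revealed or not, satisfies
\begin{align*}
\frac{R_{ij}}{\alpha_iy_j}=\frac{x_i}{\alpha_i}-\frac{\beta_j}{y_j}.
\end{align*}
This difference is the alternating sum of the same differences over the edges
of a shortest path $P$ from row $i$ to column $j$. By~(\ref{eq:box}) and
Cauchy--Schwarz,
\begin{align}\label{eq:path}
|R_{ij}|\le b^{-8}\sum_{(k,l)\in P}|R_{kl}|\le b^{-8}\sqrt{dF_t}
=\sqrt{\tau f_t}.
\end{align}
Since $f_t\le 1/t$, the theorem follows.
\end{proof}

The statement in~\cite{GM} does not specify how the number of iterations
depends on $\epsilon$, but the proof there gives a logarithmic dependence. We
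recover this too, by removing from $\alpha$ a suitable multiple of $x$.

\begin{theorem}\label{thm:geom}
In the setting of Theorem~\ref{thm:VLS}, $F_{t+1}\le(1-1/\tau)F_t$ for all
$t\ge1$. Moreover, for $0<\epsilon\le 1$, we have
$\max_{i,j}|x_{i,T}y_{j,T}-M_{ij}|<\epsilon$ whenever
$T>\lceil\tau\rceil+2\tau\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Keep the notation above, and let $z=\alpha-(y_1/\beta_1)x$, so that
$z_i=-R_{i1}/\beta_1$. Here $y_1$ is the first coordinate of $y$. Since
$\sum_{i:i\sim j}R_{ij}x_i=0$, the last sum in~(\ref{eq:key}) does not change
when $\alpha_i$ is replaced by $z_i$. Comparison with $x+sz$ therefore
gives~(\ref{eq:descent}) with $z_i$ in place of $\alpha_i$. As
$y_j\le b^{-3}$, (\ref{eq:path}) yields
$|z_iy_j|\le b^{-4}|R_{i1}|\le b^{-12}\sqrt{dF_t}$. Thus
\begin{align*}
F_{t+1}\le\left(1-2sb^2+s^2b^{-24}md\right)F_t ,
\end{align*}
and $s=b^{26}/(md)$ gives the first claim. For the second, recall that
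$\tau f_{\lceil\tau\rceil}\le1$. Hence
$\tau f_T\le e^{-(T-\lceil\tau\rceil)/\tau}<\epsilon^2$, and we
apply~(\ref{eq:path}).
\end{proof}

\section{ELS Algorithm}\label{sec:ELS}
This section is not needed for the results above, and serves to explain why
they are stated for VLS only. ELS keeps a message on each directed edge, and
leaves the recipient out of the sums in~(\ref{eq:update}):
\begin{align*}
x_{i\to j,t+1}=\frac{\sum_{k\sim i,\,k\ne j}M_{ik}\,y_{k\to i,t}}
{\sum_{k\sim i,\,k\ne j}y_{k\to i,t}^2},\qquad
y_{j\to i,t+1}=\frac{\sum_{k\sim j,\,k\ne i}M_{kj}\,x_{k\to j,t+1}}
{\sum_{k\sim j,\,k\ne i}x_{k\to j,t+1}^2}.
\end{align*}
The output at a vertex is the mean of its outgoing messages. Theorem~2.2 of
the arXiv version of~\cite{GM} asserts convergence from any initial messages
in $[b,1/b]$. Its hypothesis is that the graph on the directed edges of $\G$,
in which two edges are adjacent if one ends where the other starts, is
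connected and has bounded degree and logarithmic diameter. This holds whenever
$\G$ has these three properties. However, the messages can cycle forever.

Take a connected $3$-regular bipartite graph with $N$ vertices on each side
and diameter $O(\log N)$. Form $\G$ by replacing each edge $(i,j)$ with a path
$i,j',i',j$ through a new column $j'$ and a new row $i'$, so that $n=4N$. Let
all entries of $\alpha$ and $\beta$ equal $1$, and let $b=1/2$. Suppose that
on every such path
\begin{align*}
(y_{j'\to i'},\;y_{j\to i'},\;y_{j'\to i})=(p,q,w).
\end{align*}
The next iteration sets $x_{i'\to j}=1/p$, $x_{i'\to j'}=1/q$ and
$x_{i\to j'}=1/w$, and then replaces $(p,q,w)$ by $(w,p,q)$. Its output is
$p/w$ in each of the $N^2$ positions formed by an original row and an original
column. If we start from $(1/2,1,2)$, then $|p/w-1|\ge1/2$ at every iteration.
Consequently $\frac1n\|x_Ty_T^\top-M\|_F\ge1/8$ for all $T\ge1$.

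The obstruction is that the non-backtracking walk on this graph is periodic.
On random graphs, by contrast, the simulations in~\cite{GM} favor ELS over
VLS. It would be interesting to know whether ELS, under a suitable
aperiodicity assumption, has a decreasing quantity which can play the role of
$F$.

\end{document}
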